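\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\Pre}{\mathsf{P}}
\newcommand{\Va}{\mathsf{V}}
\newcommand{\UE}{\textsc{UniqueEOPL}}

\begin{document}

\title{The Smoothed Complexity of Approximate Nash Equilibria in Weighted Shapley Network Design Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smoothed Complexity of Weighted Shapley Network Design Games}
\institute{}
\maketitle

\begin{abstract}
We study weighted Shapley network design games on directed networks with edge costs $a_ex+b_e$. The lightest player has weight 1, and the total weight $W$ may be exponentially large. For unweighted players, random costs are known to make approximate equilibria easy to compute. We determine how much of this survives for weighted players. If the fixed costs $b_e$ are $\phi$-smooth, an $O(\log W/\log\log W)$-approximate pure Nash equilibrium can be computed in expected time polynomial in $\phi$, $\log W$ and the numbers of players and edges. Our main result is that this factor is nearly optimal unless the class UEOPL has randomized polynomial-time algorithms. For every $\epsilon\in(0,1)$, computing a $(\log W)^{1-\epsilon}$-approximate equilibrium is UEOPL-hard when every edge costs 1. It stays hard, under randomized reductions, when the $b_e$ are independent and uniform on $[0,1]$ and the slopes $a_e$ are zero or uniform on $[0,1/W]$. In the hard games this factor is a fixed power of the size of the game, although $O(\log\log W)$-approximate equilibria exist.
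\end{abstract}

\section{Introduction}\label{sec1}

When selfish users build a network together, each of them prefers edges that others already help to pay for. The \textit{Shapley network design game} of Anshelevich et al.~\cite{adktwr} models this situation. Every player selects a path between two terminals of a directed graph, and the cost of an edge is divided among its users. If the division is equal, the potential function of Rosenthal~\cite{ros} yields a \textit{pure Nash equilibrium} (PNE). If it is proportional to the players' weights, a PNE may fail to exist~\cite{cr}. One then asks for an \textit{$\alpha$-approximate pure Nash equilibrium} ($\alpha$-APNE), in which no deviation lowers a player's cost by a factor greater than $\alpha$.

Computing a PNE is PLS-complete already for unweighted players~\cite{syr}. Giannakopoulos~\cite{gia} showed that approximation and a little noise remove this obstacle. If the edge costs are random with density at most $\phi$, improving moves reach a $(1+\epsilon)$-APNE of an unweighted game in expected polynomial time. Gan, Meng, Ren and Shi~\cite{gmrs} carried this approach over to weighted players and affine costs. They obtain an $O(\log W)$-APNE, where $W$ is the total weight and the smallest weight is 1. Their bound on the number of moves grows like $W^3$, which is exponential in the encoding length of the weights.

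This leaves two questions. Can the running time be made polynomial in the size of the input? And must the factor grow with $W$, or do random costs let us compute a much better equilibrium whenever one exists? We answer the first question positively. For the second, we prove under a standard complexity assumption that a factor of essentially $\log W$ cannot be avoided when the fixed costs are random and the slopes are small.

\subsection{Related Works}

Chen and Roughgarden~\cite{cr} proved that weighted games have $O(\log w_{max})$-APNE, where $w_{max}$ is the largest weight, and need not have $o(\log w_{max}/\log\log w_{max})$-APNE. Giannakopoulos and Po\c{c}as~\cite{gp} refined the upper bound. For unweighted games with $n$ players and worst-case costs, Bil\`o et al.~\cite{bfmm} compute an $O(n)$-APNE in polynomial time.

For congestion games with increasing costs, Skopalik and V\"ocking~\cite{sv} proved that approximate equilibria are PLS-complete. Their games are unweighted, so this hardness disappears under smoothing~\cite{gia}. Fotakis et al.~\cite{fot} showed that weights alone can make exact equilibria of linear congestion games PLS-complete. Christodoulou et al.~\cite{cggpw} simulated circuits by weighted players to prove that the existence of approximate equilibria is NP-hard to decide. We know of no earlier hardness result for network design games that holds for random costs.

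Our lower bound uses the class UEOPL of Fearnley et al.~\cite{fgms}. It lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ and contains simple stochastic games and the P-matrix linear complementarity problem. It is hard under cryptographic assumptions~\cite{bpr,hy}.

\subsection{Our contributions}

Let the game have $n$ players, $m$ edges and costs $c_e(x)=a_ex+b_e$. Suppose that the $b_e$ are $\phi$-smooth and the $a_e\geq0$ are arbitrary. We compute an $O(\log W/\log\log W)$-APNE in an expected $O(\phi n^2m^3\log^{3/2}W)$ iterations. For each $\alpha\geq8\mathrm{e}\ln n$, we also compute an $\alpha$-APNE in an expected $O(\phi n^2m^3\alpha W^{22/\alpha})$ iterations (Corollary~\ref{cor:alg}).

Our main contribution is a nearly matching lower bound (Theorems~\ref{thm:red} and~\ref{thm:hard}). For every $\epsilon\in(0,1)$, computing a $(\log W)^{1-\epsilon}$-APNE is UEOPL-hard on acyclic networks with unit costs. Unless UEOPL has randomized polynomial-time algorithms, no polynomial-time algorithm achieves this factor with probability $1/2$ when the $b_e$ are uniformly random and the slopes are zero or uniform on $[0,1/W]$. If the complete problem of UEOPL needs randomized time $2^{N^{\Omega(1)}}$ on inputs of size $N$, then the best factor achievable in this random model is
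\[
\frac{\log W}{(\log\log W)^{\Theta(1)}}.
\]
The hard games have $O(\log\log W)$-APNE, so the obstacle is computational and has nothing to do with nonexistence.

The bound on the slopes says that $a_e\in[0,1]$ when load is measured as a fraction of the total weight. Some such bound is necessary. In~\cite{gmrs} the slopes are smooth on $[0,1]$ while the \textit{smallest} weight is 1, so that very heavy players ignore fixed costs. With that scaling and independent coefficients, our algorithm finds an $O(\log n)$-APNE in an expected polynomial number of iterations, whatever the weights.

The reduction has two ingredients. First, groups of players with geometrically decreasing weights evaluate circuits without any decay in the edge costs. In these circuits information flows from heavy players to light ones. Second, we build a network in which a unique certificate known to the lightest players is forced upon the heaviest ones. Together they make every approximate equilibrium carry out a binary search along an exponentially long line. The second ingredient uses polynomial fingerprints of computations (cf.~Lipton~\cite{lip}) and the convexity argument of Behrend~\cite{beh}, in the way that Hesse~\cite{hes} uses convexity to force unique paths. Repeated halving of the line also appears in~\cite{fgms}.

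Section~\ref{sec2} gives the definitions. Section~\ref{sec3} constructs the potential functions that we need, and Section~\ref{sec4} presents the algorithm. Section~\ref{sec5} proves the lower bound, and Section~\ref{sec6} concludes. Two technical lemmas are proved in the appendix.

\section{Model and Preliminaries}\label{sec2}

A \textit{weighted Shapley network design game} $\Gamma=(\mathcal{G},\mathcal{N},\mathcal{P},\mathcal{C},\mathcal{W})$ has the following components.
\begin{itemize}
\item \textbf{P1:} $\mathcal{G}=(V,E)$ is a directed graph with $m$ edges.
\item \textbf{P2:} $\mathcal{N}$ is a set of $n\geq3$ players. Player $i$ has a source $s_i$ and a sink $t_i$.
\item \textbf{P3:} $\mathcal{P}=(\mathcal{P}_i)_{i\in\mathcal{N}}$, where $\mathcal{P}_i\neq\emptyset$ consists of all simple paths from $s_i$ to $t_i$.
\item \textbf{P4:} $\mathcal{C}=(c_e)_{e\in E}$, where $c_e(x)=a_ex+b_e$ with $a_e\geq0$ and $b_e>0$. The game has \textit{unit costs} if $c_e\equiv1$ for all $e$.
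\item \textbf{P5:} $\mathcal{W}=(w_i)_{i\in\mathcal{N}}$ are weights, written in binary, with $\min_iw_i=1$ and $W=\sum_iw_i$.
\end{itemize}
In a profile $P=(P_i,P_{-i})$, let $U_e(P)$ be the set of users of $e$, and let the \textit{load} $w_e$ be their total weight. The \textit{share} of a user $i$ is $w_i/w_e$, and player $i$ pays
\[
c_i(P)=\sum_{e\in P_i}c_e(w_e)\frac{w_i}{w_e}=\sum_{e\in P_i}\Big(a_ew_i+b_e\frac{w_i}{w_e}\Big).
\]

\begin{definition}\textbf{($\alpha$-APNE)}
A profile $P$ is an $\alpha$-APNE if $c_i(P)\leq\alpha\, c_i(P_i',P_{-i})$ for all $i\in\mathcal{N}$ and $P_i'\in\mathcal{P}_i$.
\end{definition}

\begin{definition}\textbf{($\phi$-smooth)}
A random variable is $\phi$-smooth if it takes values in $[0,1]$ and has a density bounded by $\phi$.
\end{definition}

The network, the terminals and the weights are always fixed before the costs are drawn. In the lower bounds, an algorithm reads the binary digits of a random coefficient one at a time.

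\begin{definition}\textbf{(\UE~\cite{fgms})}
The input consists of circuits $\Su,\Pre$ that map a Boolean cube to itself and a circuit $\Va$ that maps it to $\{0,\dots,2^\nu-1\}$, with $\Pre(\mathbf{0})=\mathbf{0}\neq\Su(\mathbf{0})$ and $\Va(\mathbf{0})=0$. A solution is one of the following:
\begin{itemize}
\item[(U1)] a point $x$ with $\Pre(\Su(x))\neq x$;
\item[(U2)] a point $x\neq\Su(x)$ with $\Pre(\Su(x))=x$ and $\Va(\Su(x))\leq\Va(x)$;
\item[(U3)] a point $x\neq\mathbf{0}$ with $\Su(\Pre(x))\neq x$;
\item[(U4)] distinct points $x,x'$, neither fixed by $\Su$, with $\Va(x)=\Va(x')$ or $\Va(x)<\Va(x')<\Va(\Su(x))$.
\end{itemize}
UEOPL is the class of search problems that reduce to \UE\ in polynomial time.
\end{definition}

\section{Existence of $\alpha$-APNE}\label{sec3}

We use approximate potential functions as in~\cite{cr,gmrs}, but count the cost of player $i$ with multiplier $w_i^\gamma$. For $\gamma\in(0,1]$ and $\rho\in\{1,1+\gamma\}$, let
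\[
f(S)=\frac{\rho}{\gamma}\Big(\sum_{i\in S}w_i^\rho\Big)^{\gamma/\rho},\qquad
\Phi(P)=\sum_{i\in\mathcal{N}}w_i^{1+\gamma}\sum_{e\in P_i}a_e+\sum_{e\in E}b_ef(U_e(P)).
\]
The function $f$ is monotone and subadditive, and $f(S)\leq\frac2\gamma(\sum_{i\in S}w_i)^\gamma$. Put
\[
\beta_\gamma=\min\{2n^\gamma/\gamma,\ 2\max\{W^\gamma,1/\gamma\}\}.
\]

\begin{theorem}\label{thm:pot}
For one of the two choices of $\rho$, every deviation $P'=(P_i',P_{-i})$ satisfies
\begin{equation}\label{eq:pot}
\Phi(P)-\Phi(P')\geq w_i^\gamma\big(c_i(P)-\beta_\gamma c_i(P')\big).
\end{equation}
Hence a $\beta_\gamma$-APNE exists. In particular, a $(2\mathrm{e}\ln n)$-APNE exists.
\end{theorem}

\begin{proof}
Let $i\in S$, $x=\sum_{j\in S}w_j$ and $\partial=f(S)-f(S\setminus\{i\})$. It suffices to show that
\begin{equation}\label{eq:marg}
w_i^{1+\gamma}/x\leq\partial\leq\beta_\gamma w_i^{1+\gamma}/x.
\end{equation}
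Indeed, removing $i$ from $P_i$ then lowers $\Phi$ by at least $w_i^\gamma c_i(P)$, and inserting $i$ on $P_i'$ raises it by at most $\beta_\gamma w_i^\gamma c_i(P')$. We use the inequalities
\[
\theta YX^{\theta-1}\leq X^\theta-(X-Y)^\theta\leq YX^{\theta-1}\qquad(0<Y\leq X,\ 0<\theta\leq1).
\]

Let $\rho=1+\gamma$ and $z=(\sum_{j\in S}w_j^\rho)^{1/\rho}$. Then $w_i^\rho/z\leq\partial\leq\frac2\gamma w_i^\rho/z$. Since $z\leq x\leq n^\gamma z$, we get (\ref{eq:marg}) with the factor $2n^\gamma/\gamma$.

Let $\rho=1$. Then $\partial\geq w_ix^{\gamma-1}\geq w_i^{1+\gamma}/x$. If $x\leq2w_i$, then $\partial\leq w_ix^{\gamma-1}/\gamma\leq\frac2\gamma w_i^{1+\gamma}/x$. Otherwise concavity gives $\partial\leq w_i(x/2)^{\gamma-1}\leq2W^\gamma w_i/x$. So (\ref{eq:marg}) holds with the factor $2\max\{W^\gamma,1/\gamma\}$.

A minimizer of $\Phi$ is a $\beta_\gamma$-APNE. The last claim follows with $\gamma=1/\ln n$.\qed
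\end{proof}

\section{Compute the $\alpha$-APNE}\label{sec4}

A light player who travels with heavy ones may pay an exponentially small amount, and then its moves barely change the potential. However, such a player also has almost no effect on the others. We therefore postpone all these moves and make them together at the end.

\begin{algorithm}[h]
\caption{Best response dynamics with a cutoff}\label{alg}
\begin{description}
\item[Input:] A game $\Gamma$ and a number $\beta\geq1$
\item[Output:] A $4\beta$-APNE of $\Gamma$
\end{description}
\begin{enumerate}
\item Let $\xi=b_{min}/(4n)$, where $b_{min}=\min_eb_e$. Put each player on a path minimizing $\sum_{e\in P_i}a_e$.
\item \textbf{While} some $i$ with $c_i(P)>\xi$ has a path $P_i'$ with $2\beta c_i(P_i',P_{-i})<c_i(P)$, \textbf{do} $P\leftarrow(P_i',P_{-i})$.
\item Simultaneously, move every $i$ with $c_i(P)\leq\xi$ to a best response to $P_{-i}$.
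\item \textbf{Return} the resulting profile.
\end{enumerate}
\end{algorithm}

Each iteration needs at most $n$ shortest-path computations.

\begin{theorem}\label{thm:alg}
Let $\gamma\in(0,1]$ and $\beta\geq\beta_\gamma$. Let the $a_e\geq0$ be fixed and the $b_e$ be $\phi$-smooth. Let $W_0\leq W$ be the total weight of the players with $w_i\min_ea_e<1$. Then Algorithm~\ref{alg} returns a $4\beta$-APNE, and the expected number of iterations is at most $1+16\phi n^2m^3W_0^\gamma/\gamma$.
\end{theorem}

\begin{proof}
A player with $w_i\min_ea_e\geq1$ pays at most $2w_i\sum_{e\in P_i}a_e$ on its initial path, and at least half of that bound on any path. So it never moves in Line 2. The first sum in $\Phi$ starts at its minimum. By monotonicity and subadditivity of $f$, the second sum can fall by at most $2mW_0^\gamma/\gamma$ in total. By (\ref{eq:pot}), each iteration lowers $\Phi$ by at least $\xi/2$, and so no profile repeats. Thus the number of iterations is at most
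\[
\min\{16nmW_0^\gamma/(\gamma b_{min}),\ 2^{nm}\},
\]
and Lemma~\ref{lem:trunc} in the appendix gives the stated expectation.

Let $P$ be the profile after Line 2, with loads $w_e$. A player $j$ that moves in Line 3 pays at most $\xi$ against $P_{-j}$ on both its old and its new path. Hence $w_j\leq w_e/(4n)$ for each edge that it leaves, and $w_j\leq w_e/(4n-1)$ for each edge that it enters. So Line 3 removes weight at most $w_e/4$ from $e$ and adds at most $w_e/3$.

The load that any player $i$ would meet on $e$, including its own weight, is at least $w_e$ before Line 3. It therefore changes by a factor in $[3/4,4/3]$, and so does the cost to $i$ of every path. The final path of $i$ is within a factor $2\beta$ of optimal against $P_{-i}$. It is thus within a factor $2\beta\cdot16/9<4\beta$ of optimal at the end.\qed
\end{proof}

\begin{corollary}\label{cor:alg}
For $\phi$-smooth $b_e$ and fixed $a_e\geq0$, Algorithm~\ref{alg} computes
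\begin{itemize}
\item[(a)] a $(16\ln W/\ln\ln W)$-APNE in an expected $O(\phi n^2m^3\log^{3/2}W)$ iterations, if $W\geq16$;
\item[(b)] an $\alpha$-APNE in an expected $O(\phi n^2m^3\alpha W^{22/\alpha})$ iterations, for any $\alpha\geq8\mathrm{e}\ln n$.
\end{itemize}
If all $a_e,b_e$ are independent and $\phi$-smooth and $n\geq8$, it computes
\begin{itemize}
\item[(c)] an $(8\mathrm{e}\ln n)$-APNE in an expected $O(\phi^{3/2}n^2m^{7/2}\log n)$ iterations.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $\gamma=\ln\ln W/(2\ln W)$, so that $W^\gamma=\sqrt{\ln W}\leq1/\gamma$. For (b), take $\gamma=8\mathrm{e}/\alpha$, so that $n^\gamma\leq\mathrm{e}$. For (c), take $\gamma=1/\ln n\leq1/2$ and condition on the slopes. With $a=\min_ea_e$ we have $W_0^\gamma\leq(n/a)^\gamma\leq\mathrm{e}\,a^{-1/2}$, and $\mathbb{E}[a^{-1/2}]\leq\int_0^\infty\min\{1,m\phi/x^2\}\,dx=2\sqrt{m\phi}$.\qed
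\end{proof}

\section{Hardness of the $(\log W)^{1-\epsilon}$-APNE}\label{sec5}

\begin{theorem}\label{thm:red}
There is an absolute constant $c$ with the following property. Given a \UE\ instance of sufficiently large size $N$ and an integer $\alpha\geq N$, one can build in time $\alpha^{O(1)}$ a game on an acyclic network with unit costs, integer weights and
\[
\alpha\leq\log_2W\leq\alpha(N\log_2\alpha)^c,
\]
such that a solution of the instance can be computed in time $\alpha^{O(1)}$ from any $\alpha$-APNE.
\end{theorem}

We prove this theorem in Sections~\ref{sec:cert}--\ref{sec:eq} and pass to random costs in Section~\ref{sec:rand}.

\subsection{Certificates}\label{sec:cert}

We say that a point $x$ \textit{covers} an integer $j$ if $\Va(x)\leq j<\Va(\Su(x))$. If $\mathbf{0}$ does not cover 0, it is a solution of type (U1) or (U2). We therefore assume that it does.

\begin{lemma}\label{lem:line}
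Two distinct points that cover the same integer form a solution. If $x$ covers $j$, then one of $x,\Su(x)$ covers $j+1$ or is a solution.
\end{lemma}

\begin{proof}
Two such points, ordered by their values of $\Va$, satisfy (U4). Suppose that neither $x$ nor $x'=\Su(x)$ covers $j+1$. Then $\Va(x')=j+1\geq\Va(\Su(x'))$. If $\Su(x')\neq x'$, then $x'$ satisfies (U1) or (U2). Otherwise the distinct points $x,x'$ have the same successor, so one of them satisfies (U1).\qed
\end{proof}

Take a NAND circuit that decides whether $x$ covers $j$, for $0\leq j<2^\nu$. Let $R=N^{O(1)}$ be its number of inputs and gates. A \textit{word} $y=(y_1,\dots,y_R)$ consists of the $\nu$ bits of an integer $j$, then the bits of a point $x$, and then one row of the NAND truth table for each gate. Thus each position has at most four possible \textit{letters}.

A word is \textit{valid} if each input bit of each gate equals the bit that feeds it, and the output is 1. Valid words correspond bijectively to pairs $(x,j)$ such that $x$ covers $j$.

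Validity is a system of at most $2R$ affine equations $E_l(y)=0$ over any prime field $\F$. Collecting terms by position, we write
\[
\sum_lE_l(y)Z^l=\sum_{s=1}^R\chi_{s,y_s}(Z),\qquad\text{and put}\qquad g^y_s=\sum_{s'\leq s}\chi_{s',y_{s'}}.
\]
These are polynomials in $\F[Z]$ of degree at most $2R$, and $y$ is valid if and only if $g^y_R=0$.

\subsection{The track}

We now build a network whose paths spell words and evaluate $g^y_R$ at two points. The difficulty is that a path forgets its past at a shared edge. We store the running values in the name of the edge, partly masked so that the edge can still be shared. Convexity will prevent a change of the evaluation points.

Let $H=6R$, let $d$ be a large integer, and let $\F=\F_q$ for a prime $q\in[d^5/2,d^5]$. A \textit{key} is a triple $p=(z_1,z_2,\mu)\in\F^3$. Writing each coordinate with five digits in base $d$ gives a vector $\bar p\in\{0,\dots,d-1\}^{15}$. Put
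\[
\psi(p)=(\bar p,\|\bar p\|_2^2)\in G:=\mathbb{Z}_{Hd}^{15}\times\mathbb{Z}_{15Hd^2}.
\]
A \textit{team} is a pair $(o,p)\in G\times\F^3$. The number of teams is
\begin{equation}\label{eq:T}
T=15H^{16}d^{17}q^3\leq120H^{16}d^2q^6.
\end{equation}
For a polynomial $g$, write $g[p]=(g(z_1),g(z_2))$.

There are $H$ \textit{steps}, and step $u$ belongs to \textit{round} $s(u)=\lceil u/6\rceil$. For $\eta=(\eta_1,\eta_2)\in\F^2$, define the \textit{view}
\[
v_u(p,\eta)=\begin{cases}
(z_1,\eta_1,\eta_2+\mu)&\text{in steps 1 and 2 of a round,}\\
(z_2,\eta_2,\eta_1+\mu)&\text{in steps 3 and 4 of a round,}\\
(z_1,\eta_1,z_2,\eta_2)&\text{in steps 5 and 6 of a round.}
\end{cases}
\]
The view and $p$ together determine $\eta$. Every view displays at least one pair $(z_l,\eta_l)$.

The \textit{track} has vertex-disjoint \textit{main edges} $e(u,r,v,\sigma)$, one for each step $u$, each $r\in G$, each possible view $v$ at step $u$, and each letter $\sigma$ of position $s(u)$. For all $u<H$ and all $r,p,\eta,\sigma$, a \textit{connector} with label $p$ leads from the head of $e(u,r,v_u(p,\eta),\sigma)$ to the tail of
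\[
e\big(u+1,\ r+\psi(p),\ v_{u+1}(p,\eta'),\ \sigma'\big).
\]
Within a round we take $(\eta',\sigma')=(\eta,\sigma)$. If step $u+1$ begins round $s$, there is one such connector for each letter $\sigma'$ of position $s$, with $\eta'=\eta+\chi_{s,\sigma'}[p]$.

A \textit{route} of team $(o,p)$ is a path that begins with an edge $e(1,o+\psi(p),v_1(p,\chi_{1,\sigma}[p]),\sigma)$ and ends with an edge $e(H,o+H\psi(p),v_H(p,(0,0)),\sigma')$.

\begin{lemma}\label{lem:route}
The routes of team $(o,p)$ correspond to the words $y$ with $g^y_R[p]=(0,0)$. At step $u$, the $y$-route uses the edge
\begin{equation}\label{eq:route}
e\big(u,\ o+u\psi(p),\ v_u(p,g^y_{s(u)}[p]),\ y_{s(u)}\big).
\end{equation}
If $y$ is valid, the $y$-routes of all teams use $T/q$ main edges at each step, and each of these edges is used by exactly $q$ teams.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_{H-1}$ be the labels of the connectors on a route. Then $\sum_u\psi(p_u)=(H-1)\psi(p)$ in $G$. Each coordinate of both sides is smaller than its modulus, so the equality holds over the integers. Expanding the squares gives $\sum_u\|\bar p_u-\bar p\|_2^2=0$. Hence all labels equal $p$.

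Since the view and $p$ determine $\eta$, induction on $u$ gives (\ref{eq:route}), and the last edge requires $g^y_R[p]=(0,0)$. Conversely, (\ref{eq:route}) defines a route for every such word. Finally, for fixed $g$ the map $p\mapsto v_u(p,g[p])$ is $q$-to-one, and $o$ is determined by $p$ and $o+u\psi(p)$.\qed
\end{proof}

A single team may have routes with invalid words. The next lemma shows that many teams cannot take such routes while sharing their edges efficiently.

\begin{lemma}\label{lem:rigid}
There is an absolute integer constant $c_0$ such that the following holds whenever $B,L\geq1$ and $d\geq(2RBL)^{c_0}$. Consider a family of routes, at most $L$ for each team, that uses at most $BT/q$ main edges at each step. Then at most $T/(2B)$ teams have a route in the family whose word is invalid.
\end{lemma}

\begin{proof}
Put $\theta=1/(4HB^2)$ and $K=120H^{16}d^2L\theta^{-6}$. We discard teams round by round and maintain the following invariant: after round $s$, the routes of the remaining teams have at most $K$ distinct polynomials $g^y_s$. This holds for $s=0$.

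In round $s$, the remaining routes have at most $4K$ polynomials $g^y_s$. Call these and the zero polynomial the \textit{candidates}. There are at most $13K^2$ pairs of candidates, and each pair agrees at no more than $2R$ points. Discard every team for which two distinct candidates agree at $z_1$ or at $z_2$. This removes at most $52RK^2T/q$ teams.

For a candidate $g$, let $A_g$ be the set of remaining teams that have a route with $g^y_s=g$. The \textit{cell} of a main edge $e(u,r,v,\sigma)$ is $(u,r,v)$. Remaining routes with different polynomials use different cells in this round, because their views display a pair $(z,g(z))$ in which $z$ separates all candidates.

Call $g$ \textit{rare} if $|A_g|<(\theta q)^6$. By Lemma~\ref{lem:expand} in the appendix, the remaining routes with a rare polynomial $g$ use at least $|A_g|/(\theta q)$ cells in this round. The whole family uses at most $6BT/q$ cells in the round. Hence $\sum_{g\text{ rare}}|A_g|\leq6\theta BT$, and we discard all teams in these sets. Since $\sum_g|A_g|\leq LT$, at most $LT/(\theta q)^6$ candidates are not rare. By (\ref{eq:T}) this is at most $K$, so the invariant is maintained.

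After round $R$, each remaining route has $g^y_R(z_1)=0$. As zero is a candidate, this forces $g^y_R=0$, so its word is valid. The fraction of discarded teams is at most
\[
H\theta B+\frac{52R^2K^2}{q}\leq\frac1{4B}+\frac{104R^2(120H^{16}L\theta^{-6})^2}{d},
\]
which is at most $1/(2B)$ if $c_0$ is large enough.\qed
\end{proof}

\subsection{The controller and the game}

For an absolute constant $c_1$ chosen below, we set
\begin{gather*}
k=13\alpha,\qquad\kappa=\frac1{12\alpha},\qquad\Delta=\lceil N\log_2\alpha\rceil^{c_1},\qquad L=2k\Delta+1,\\
D=10\alpha H^2,\qquad B=8\alpha DL,\qquad d=(2RBL)^{c_0}.
\end{gather*}
Let $\Lambda$ be the least power of two that is at least $2Dq^3$. All these numbers, and the size of the track, are at most $\alpha^{O(1)}$. We take $\nu$ disjoint copies of the track.

\paragraph{The controller.}
The controller is a Boolean circuit with one input for each main edge. The edge is \textit{marked} if this input is 0. Starting from $(x_0,j_0)=(\mathbf{0},0)$, the circuit does the following for $i=1,\dots,\nu$.
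\begin{enumerate}
\item It computes the \textit{target} $J_i=j_{i-1}+2^{\nu-i}$.
\item It reads a word from track $i$. Its $s$-th letter is the most frequent letter among the marked edges of step $6s$, with ties broken by a fixed rule.
\item If the point $x$ written in this word covers $J_i$, then track $i$ \textit{succeeds} and $(x_i,j_i)=(x,J_i)$. Otherwise $(x_i,j_i)=(x_{i-1},j_{i-1})$.
\end{enumerate}
Thus $x_i$ always covers $j_i$. If $x_\nu$ or $\Su(x_\nu)$ covers $j_\nu+1$, the circuit computes the corresponding valid word $y^*$. A main edge of any track is then \textit{honest} if it lies on the $y^*$-route of some team. If there is no such word, no edge is honest. The outputs are:
\begin{itemize}
\item a \textit{seed bit} for each main edge, which is 1 exactly when the edge is not honest;
\item a \textit{pin bit} for each main edge in the first $\nu$ rounds of track $i$, which is 1 exactly when its letter equals the corresponding bit of $J_i$.
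\end{itemize}

We use NOR gates with at most two inputs, where a gate without inputs has value 1. Each input or gate feeds at most two gates, and each output is a separate gate that feeds none. We give each input and gate an integer \textit{price} between 1 and $\Lambda$. Inputs have price 1, outputs have price $\Lambda$, and the price of a gate is at most twice the price of anything that feeds it. To achieve this, give everything price 1 and append to each output an even number of negations along which the price rises to $\Lambda$.

Next we give each input, gate and track a \textit{height} in $\{1,\dots,\Delta\}$. Heights must strictly decrease along the circuit, from the pin outputs of a track to that track, and from a track to the inputs of its main edges. These constraints are acyclic, because the pin bits of track $i$ depend only on earlier tracks.

We check that $\Delta$ heights suffice. The controller has size $q^{O(1)}$, and counting marked edges takes depth $(\log q)^{O(1)}$. An edge of round $s$ is honest if and only if its letter is $y^*_s$ and the pairs displayed in its view lie on the graph of $g^{y^*}_s$. So this test, like each of the other operations, takes depth $(N\log q)^{O(1)}$. Bounding the fan-out multiplies the depth by $O(\log q)$, and the final negations add $O(\log q)$. Hence every chain of constraints has length at most $(N\log_2q)^{c_2}$, where the integer $c_2$ does not depend on $c_1$. Take $c_1=2c_2$. Since $\log_2q\leq N\log_2\alpha$ for large $N$, the length is at most $\Delta$.

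\paragraph{The game.}
For now we allow different constant edge costs. Main edges cost $q$ and connectors cost $\kappa$. Each input or gate of price $\pi$ has a \textit{wire}, which is a new path of $k$ edges of cost $\pi$. The wire of a pin bit is inserted directly before its main edge, so that every route through that edge traverses it. There are four kinds of players.
\begin{itemize}
\item A gate of height $h$ has $k$ \textit{gate players}, of weights $2^{2kh+l}$ for $0\leq l<k$. Each \textit{owns} a different edge of the gate's wire. It takes either this edge or the whole wire of an input or gate that feeds its gate.
\item Each main edge has a \textit{sensor} of weight $2^{2kh}$, where $h$ is the height of the corresponding input. The sensor owns the whole wire of that input. It takes either this wire or the main edge.
\item Each main edge has a \textit{seed} of weight $q$. It takes either the wire of the seed bit or the main edge.
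\item In a track of height $h$, each team has one \textit{climber} of weight $2^\ell$ for each \textit{level} $\ell=0,\dots,2kh$. Thus a team has at most $L$ climbers. A climber takes either a route of its team or a private \textit{exit} edge of cost $D$.
\end{itemize}
Each player has a private source with no incoming edges and a private sink with no outgoing edges. An exit joins them directly. For every other option, connectors lead from the source to its first vertex and from its last vertex to the sink.

The network is acyclic, and the listed options are the only paths of the players. Indeed, after deleting the sources and sinks, the components are the tracks with their pin wires, and the other wires, which are isolated paths. In a track, the only path from the tail to the head of a main edge or pin edge is that edge.

We have $n=\alpha^{O(1)}$. Since $\alpha\geq N$ is large, we may assume that $2^k\geq n$ and $2^k\geq k\Lambda/\kappa$. Then $2k\leq\log_2W\leq2k(\Delta+1)$, which gives the bounds in Theorem~\ref{thm:red}. Multiplying all costs by $12\alpha$ makes them integers of size $\alpha^{O(1)}$. Subdividing the edges then gives an equivalent game with unit costs. We analyze the game before this last change.

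\subsection{Analysis of the equilibria}\label{sec:eq}

Fix an $\alpha$-APNE. A wire has \textit{value 1} if each of its edges is used by its owner, and \textit{value 0} if none is. The wire of an input always has a value, and we evaluate the controller on these values. So a main edge is marked exactly when its sensor uses it.

By the choice of heights, a player who can use a wire but owns no part of it weighs at most $2^{-k}$ times as much as each owner. This has two consequences.
\begin{itemize}
\item[(F1)] An owner that uses one of its own edges pays at least $1/2$ for it.
\item[(F2)] Any other player pays at most $k\Lambda2^{-k}\leq\kappa$ for a wire of value 1.
\end{itemize}
Note also that a player with an option of cost at most $3\kappa$ pays at most $3\kappa\alpha=1/4$.

\begin{lemma}\label{lem:gate}
The wire of each gate has the value that the gate takes in the controller.
\end{lemma}

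\begin{proof}
Consider a wire of value 0 and price $\pi$ that feeds a gate. We claim that it is unused. Its users belong to at most two gates, and the weights within a gate are distinct powers of two. So the heaviest user has share more than $1/4$ and pays more than $k\pi/4>3\alpha\pi$. Its own edge would cost it at most $2\pi+2\kappa\leq3\pi$, which is a contradiction.

Now use induction along the circuit. If all wires feeding a gate have value 0, then all its players take their own edges by the claim. If one has value 1, then by (F2) each of its players has an option of cost at most $3\kappa$. By (F1), none of them takes its own edge.\qed
\end{proof}

\begin{lemma}\label{lem:local}
The following statements hold in every track $i$.
\begin{itemize}
\item[(a)] The word of every route taken by a climber begins with the bits of $J_i$.
\item[(b)] Every honest edge is used by its seed.
\item[(c)] Every main edge used by a climber of the highest level is marked.
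\item[(d)] If a main edge is not honest and has any user, then at least $2Lq/B$ climbers use it.
\end{itemize}
\end{lemma}

\begin{proof}
Because of its exit, each climber pays at most $\alpha D$.

(a) The users of a pin wire of value 0 are climbers. They come from at most $q^3$ teams, since the main edge and $p$ determine $o$. The heaviest of them would have share at least $1/(2q^3)$ and pay at least $k\Lambda/(2q^3)>\alpha D$. So the wire is unused.

(b) The seed wire has value 0. The seed would be alone on it and pay at least $k\Lambda>\alpha(q+1)$, while its other option costs at most $q+1$.

(c) The main edge offers the sensor a cost of at most $q2^{-k}+2\kappa\leq3\kappa$. Now apply (F1).

(d) The seed wire has value 1, so the seed pays at most $1/4$ by (F2). The sensor pays at most $\alpha(k+1)\leq q/4$. Each of them thus has share at most $1/4$ on the edge, and climbers carry at least half of its load. Let $\ell$ be the highest level among these climbers. A climber of that level pays at most $\alpha D$, so the load is at least $q2^\ell/(\alpha D)$. Each climber on the edge weighs at most $2^\ell$. Hence there are at least $q/(2\alpha D)\geq2Lq/B$ of them.\qed
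\end{proof}

The next lemma carries the word $y^*$ from the lightest players to the heaviest.

\begin{lemma}\label{lem:climb}
Suppose that $y^*$ is defined, that $J_i=j_\nu+1$, and that no climber of track $i$ takes a route with a valid word other than $y^*$. Then track $i$ succeeds.
\end{lemma}

\begin{proof}
At each step there are $T/q$ honest edges. There are at most $LT$ climbers, so by Lemma~\ref{lem:local}(d) at most $BT/(2q)$ other main edges are used at that step. Lemma~\ref{lem:rigid} therefore applies to the routes of the climbers. Call a team \textit{clean} if each of its climbers takes the exit or the $y^*$-route. By that lemma and our hypothesis, at most $T/(2B)\leq T/4$ teams are not clean.

Start with the clean teams. As long as some honest edge lies on the $y^*$-routes of at least one but fewer than $q/(4H)$ remaining teams, delete those teams. Each of the $HT/q$ honest edges causes at most one such deletion, so at most $T/4$ teams are deleted. At least $T/2$ teams remain, and we call them the \textit{core}.

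We show by induction on $\ell$ that every core climber of level $\ell$ takes its $y^*$-route. The pin wires on this route have value 1. By (F2), they and the connectors cost the climber at most $H$ in total. If $\ell=0$, each main edge of the route costs it at most 1, by Lemma~\ref{lem:local}(b). If $\ell>0$, each of these edges carries at least $q/(4H)$ climbers of level $\ell-1$, and costs it at most
\[
\frac{q\,2^\ell}{2^{\ell-1}q/(4H)}=8H.
\]
So the route costs at most $9H^2<D/\alpha$, and the climber does not take the exit. Since its team is clean, it takes the $y^*$-route.

By Lemma~\ref{lem:route}, the core climbers of the highest level use at least $T/(2q)$ honest edges at each step. All of these are marked, by Lemma~\ref{lem:local}(c). On the other hand, a marked edge that is not honest carries at least $2Lq/B$ climbers, all from teams that are not clean. There are at most $LT/(2B)$ such climbers, and hence at most $T/(4q)$ such edges at each step. The controller therefore reads the word $y^*$, whose point covers $J_i$.\qed
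\end{proof}

\begin{proof}[of Theorem~\ref{thm:red}]
Given an $\alpha$-APNE, evaluate the controller. If $y^*$ is not defined, then $x_\nu$ or $\Su(x_\nu)$ is a solution by Lemma~\ref{lem:line}. Assume that it is defined.

Since $j_\nu$ is covered, we have $j_\nu<2^\nu-1$, so some track does not succeed. Let $i$ be the last such track. Then
\[
j_\nu=j_{i-1}+\sum_{i'>i}2^{\nu-i'}=J_i-1.
\]
By Lemma~\ref{lem:climb}, some climber of track $i$ takes a route with a valid word $y\neq y^*$. We find it by inspecting the profile. By Lemma~\ref{lem:local}(a), both words begin with $J_i$. They thus contain distinct points that cover $J_i$, and these form a solution by Lemma~\ref{lem:line}.\qed
\end{proof}

\subsection{Random costs}\label{sec:rand}

In the \textit{uniform model}, the $b_e$ are independent and uniform on $[0,1]$. The $a_e$ are either all zero, or independent and uniform on $[0,1/W]$; what follows holds for each of the two versions. A randomized algorithm \textit{achieves} a factor $F(W)$ if it runs in time polynomial in $n,m,\log W$ and returns an $F(W)$-APNE with probability at least $1/2$ over the costs and its coins. We require this for all acyclic networks and integer weights with $F(W)\geq2\mathrm{e}\ln n$. By Theorem~\ref{thm:pot}, the requested equilibrium then always exists.

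\begin{theorem}\label{thm:hard}
Let $\epsilon,\delta\in(0,1)$ be constants.
\begin{itemize}
\item[(a)] Computing a $(\log_2W)^{1-\epsilon}$-APNE is UEOPL-hard, even on acyclic networks with unit costs and $n+m\leq(\log W)^{O(1)}$. Such games have $O(\log\log W)$-APNE.
\item[(b)] If some algorithm achieves the factor $(\log_2W)^{1-\epsilon}$ in the uniform model, then every problem in UEOPL can be solved in randomized polynomial time.
\item[(c)] There is a constant $c'=O(1/\delta)$ such that, if some algorithm achieves the factor $\log_2W/(\log_2\log_2W)^{c'}$ in the uniform model, then \UE\ can be solved in randomized time $2^{O(N^\delta)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:red} with $\alpha=N^{\lceil4c/\epsilon\rceil}$. For large $N$ we have $\log_2W\leq\alpha N^{2c}\leq\alpha^{1+\epsilon/2}$, and hence $(\log_2W)^{1-\epsilon}\leq\alpha/8$. Moreover, $n+m\leq\alpha^{O(1)}\leq(\log_2W)^{O(1)}$. The existence claim follows from Theorem~\ref{thm:pot}.

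(b) Take the same game, with $m$ edges, and subdivide every edge into $M=\lceil8\ln(10m)\rceil$ pieces. Draw the costs of the pieces from the uniform model. By Hoeffding's inequality, the fixed costs of the pieces of one edge sum to less than $M/4$ with probability at most $\exp(-M/8)$. So with probability at least $9/10$, all these sums lie in $[M/4,M]$.

The slopes of the pieces of $e$ sum to at most $M/W\leq M/w_e$. On the above event, every player's cost in every profile is therefore between $M/4$ and $2M$ times its cost in the unit game. Hence an $(\alpha/8)$-APNE of the random game is an $\alpha$-APNE of the unit game. We obtain a solution with probability at least $2/5$. Solutions can be verified, so we may repeat until one is found.

(c) Take $\alpha=2^{\lceil N^\delta\rceil}$. Since $\alpha\leq\log_2W$, we have $N\log_2\alpha\leq(\log_2\log_2W)^{1+1/\delta}$. With $c'=c(1+1/\delta)+1$ and $N$ large, the stated factor lies between $2\mathrm{e}\ln n$ and $\alpha/8$. The argument of (b) now takes time $\alpha^{O(1)}=2^{O(N^\delta)}$.\qed
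\end{proof}

The exact values of the weights do not matter either. Multiplying each weight by an arbitrary number in $[1,2]$ changes every player's cost by a factor of at most 2, which the slack in $\alpha$ absorbs.

\section{Conclusion}\label{sec6}

With random fixed costs, weighted Shapley network design games admit an $O(\log W/\log\log W)$-APNE in expected time polynomial in the input size. In the uniform model, the factor $(\log W)^{1-\epsilon}$ is out of reach unless UEOPL has randomized polynomial-time algorithms, even when exponentially better equilibria exist. Under this assumption, the smoothed approximation scheme for unweighted games has no counterpart for arbitrary weights. If instead the slopes are also independent and smooth at the scale of the lightest player, the dependence on the weights disappears.

Our hard networks are directed and have many sources and sinks. It would be interesting to determine the best smoothed factor for networks with a common sink. The reduction also depends on the uniqueness of certificates, since climbers could otherwise spread over many valid words. We do not know whether the problem is hard for a class larger than UEOPL.

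\begin{thebibliography}{99}
\bibitem{adktwr} Anshelevich, E., Dasgupta, A., Kleinberg, J., Tardos, \'E., Wexler, T., Roughgarden, T.: The price of stability for network design with fair cost allocation. SIAM J. Comput. 38(4) (2008)
\bibitem{beh} Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32 (1946)
\bibitem{bfmm} Bil\`o, V., Flammini, M., Monaco, G., Moscardelli, L.: Computing approximate Nash equilibria in network congestion games with polynomially decreasing cost functions. Distrib. Comput. 34 (2021)
\bibitem{bpr} Bitansky, N., Paneth, O., Rosen, A.: On the cryptographic hardness of finding a Nash equilibrium. In: FOCS (2015)
\bibitem{cr} Chen, H.-L., Roughgarden, T.: Network design with weighted players. Theory Comput. Syst. 45(2) (2009)
\bibitem{cggpw} Christodoulou, G., Gairing, M., Giannakopoulos, Y., Po\c{c}as, D., Waldmann, C.: Existence and complexity of approximate equilibria in weighted congestion games. Math. Oper. Res. 48(1) (2023)
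\bibitem{fgms} Fearnley, J., Gordon, S., Mehta, R., Savani, R.: Unique end of potential line. J. Comput. Syst. Sci. 114 (2020). arXiv:1811.03841
\bibitem{fot} Fotakis, D., Kandiros, V., Lianeas, T., Mouzakis, N., Patsilinakos, P., Skoulakis, S.: Node-Max-Cut and the complexity of equilibrium in linear weighted congestion games. In: ICALP (2020)
\bibitem{gmrs} Gan, H., Meng, X., Ren, C., Shi, Y.: Approximate Nash equilibria algorithms for Shapley network design games. arXiv preprint (December 2023)
\bibitem{gia} Giannakopoulos, Y.: A smoothed FPTAS for equilibria in congestion games. In: EC (2024). arXiv:2306.10600
\bibitem{gp} Giannakopoulos, Y., Po\c{c}as, D.: A unifying approximate potential for weighted congestion games. In: SAGT (2020). arXiv:2005.10101
\bibitem{hes} Hesse, W.: Directed graphs requiring large numbers of shortcuts. In: SODA (2003)
\bibitem{hy} Hub\'a\v{c}ek, P., Yogev, E.: Hardness of continuous local search: query complexity and cryptographic lower bounds. In: SODA (2017)
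\bibitem{lip} Lipton, R.J.: Efficient checking of computations. In: STACS (1990)
\bibitem{ros} Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. Int. J. Game Theory 2 (1973)
\bibitem{sv} Skopalik, A., V\"ocking, B.: Inapproximability of pure Nash equilibria. In: STOC (2008)
\bibitem{syr} Syrgkanis, V.: The complexity of equilibria in cost sharing games. In: WINE (2010)
\end{thebibliography}

\section*{Appendix}

The first lemma is a version of the truncation argument of Giannakopoulos~\cite{gia}.

\begin{lemma}\label{lem:trunc}
Let $b$ be the minimum of $m$ $\phi$-smooth random variables. For $A\geq0$ and $M\geq1$, we have $\mathbb{E}[\min\{A/b,M\}]\leq1+Am\phi\ln M$.
\end{lemma}

\begin{proof}
The expectation equals $\int_0^M\Pr[b<A/x]\,dx$. The integrand is at most 1, and by the union bound it is at most $Am\phi/x$.\qed
\end{proof}

\begin{lemma}\label{lem:expand}
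Fix a round, a polynomial $g$ and a real number $\lambda>0$. At a step $u$ of this round, place team $(o,p)$ in the cell $(u,o+u\psi(p),v_u(p,g[p]))$. Then any set $A$ of fewer than $\lambda^6$ teams occupies at least $|A|/\lambda$ cells over the six steps.
\end{lemma}

\begin{proof}
We claim that for every nonempty $A'\subseteq A$, some cell contains at least one but fewer than $\lambda$ members of $A'$. The lemma follows by repeatedly removing the members of such a cell, since no cell is chosen twice.

Suppose that the claim fails for $A'$, and fix $\tau_0\in A'$. Consider the sequences $\tau_1,\dots,\tau_6$ in $A'$ such that $\tau_{l-1}$ and $\tau_l$ share a cell at the $l$-th step of the round. There are at least $\lambda^6$ of them. We show that $\tau_6$ determines the sequence, which contradicts $|A'|<\lambda^6$.

Let $p_l$ be the key of $\tau_l$, and let $r_l\in G$ be the middle coordinate of the $l$-th shared cell. For $1\leq l\leq5$, team $\tau_l$ lies in the $l$-th and the $(l+1)$-st shared cell, so $r_{l+1}-r_l=\psi(p_l)$. Now $\tau_0$ determines $p_0$ and $r_1$, and $\tau_6$ determines $p_6$ and $r_6$. Hence $\bar p_1+\dots+\bar p_5$ is known. A coordinate of one of these five keys can thus be recovered once it is known for the other four.
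\begin{itemize}
\item The views at steps 3 to 6 display $z_2$. So $p_2,\dots,p_6$ have the same $z_2$, and the sum gives the $z_2$ of $p_1$.
\item The views at steps 1, 2, 5 and 6 display $z_1$. So $p_0,p_1,p_2$ have the same $z_1$, as do $p_4,p_5,p_6$. The sum gives the $z_1$ of $p_3$.
\item The views display $g(z_2)+\mu$ at steps 1 and 2, and $g(z_1)+\mu$ at steps 3 and 4. This gives the $\mu$ of $p_1,\dots,p_4$ in turn. The sum then gives the $\mu$ of $p_5$.
\end{itemize}
All keys are now known, and hence so are all $r_l$. Finally, $p_l$ and $r_l$ determine $\tau_l$.\qed
\end{proof}

\end{document}
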